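# Reachability Criteria for Identification Formulas with Nested Conditioning Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sound and complete graphical criteria for identification formulas have so far been derived one formula at a time. We give such a criterion for every *chain formula*, that is, every sum over an acyclic product of observational conditionals whose conditioning sets are totally ordered by inclusion. Adjustment, the front-door formula, the g-formula and their longitudinal combinations are of this kind. We work in directed acyclic graphs with latent variables and positive densities. For each chain formula, the criterion can be compiled automatically into CIfly rule tables and checked in time linear in the size of the graph. Invalidity is always witnessed by a single walk and by a linear Gaussian model. We then show that the nesting condition is the exact limit for families of conditioning sets. Any two incomparable sets, together with one unconditional term, yield a formula whose validity no fixed number of CIfly calls can decide and for which linear Gaussian models can give the wrong verdict. For one fixed formula with four terms, deciding validity is P-hard.

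## 1. Introduction

Causal effects are usually estimated through a formula with a few open slots, such as the adjustment formula, the front-door formula (Pearl, 1995) or the g-formula (Robins, 1986). The analyst fills the slots with sets of variables and must then decide, from a causal graph, whether the result equals the interventional distribution. Each formula has needed its own theory. Necessary and sufficient conditions were found for adjustment by Shpitser et al. (2010) and Perković et al. (2018), and for sequential adjustment by Jung et al. (2024). For the front-door formula, Pearl's conditions were weakened by Wu and Robeva (2026), and a complete criterion was obtained only recently by Freni et al. (2026b).

The complete criteria for adjustment and for the front-door formula both forbid certain walks. Wienöbst et al. (2025) turned this recurring pattern into a framework, CIfly, in which a search for walks is specified by a finite rule table and runs in linear time. CIfly executes a criterion once somebody has found it. Its authors leave open which causal tasks reduce to reachability in the first place.

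A related question comes from Freni et al. (2026a), who test arbitrary formulas on randomly drawn linear Gaussian models. Their test is almost surely correct relative to that family, and they ask for nonparametric guarantees. Freni et al. (2026b) prove that linear Gaussian models suffice for the front-door formula and leave other formulas open. Procedures that simplify formulas symbolically (Tikka and Karvanen, 2017; Lodato et al., 2026) are sound, but do not settle either question.

In this paper, we address both questions for *generative formulas*, which are sums over acyclic products of observational conditionals. The two answers depend on the same property. Suppose that the conditioning sets of the formula form a chain under inclusion. We then give four graphical conditions that are necessary and sufficient for validity, and we show that every violation produces a linear Gaussian counterexample (Theorem 3). The conditions translate mechanically into CIfly calls (Theorem 5), and even into a single rule table (Theorem 6). The formula may have any number of terms and may use several copies of each slot.

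Without the chain condition, both conclusions fail. This happens already when two outcomes are adjusted for two separate covariate sets, and a slightly longer formula can evaluate arbitrary monotone circuits (Theorem 8). Hence a family of conditioning sets guarantees reachability criteria if and only if it guarantees that linear Gaussian models suffice, and both hold if and only if it is a chain (Theorem 9).

Our results concern the validity of given sets in a given graph with latent variables. They do not cover the search for valid sets, or formulas that divide one sum by another, such as the napkin formula.

## 2. Preliminaries

*Graphs:* Throughout, $G=(V,E)$ is a directed acyclic graph (DAG) with $p$ nodes and $m$ edges. We write $\mathrm{pa}(v)$ for the parents of $v$ and $\mathrm{an}(S)$ for the ancestors of $S$, including $S$. A walk may repeat nodes and may traverse edges in either direction. Nodes that a formula does not mention act as latent variables. We read an acyclic directed mixed graph as the DAG in which each bidirected edge is replaced by a new common parent. This changes the size by a constant factor.

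*Causal models:* A model of $G$ gives each node a $\sigma$-finite sample space and a positive conditional density $P(v\mid\mathrm{pa}(v))$. The observational density is the product of these, and $P(y\mid\mathrm{do}(x))$ is given by the truncated factorization. Sums stand for integrals where appropriate, and densities are compared almost everywhere. In a *linear Gaussian* model, each node is real-valued and is an affine function of its parents plus independent normal noise of positive variance.

We use two standard facts. First, $W$ d-separates $u$ and $v$ if and only if it separates them in the moral graph of $\mathrm{an}(\{u,v\}\cup W)$ (Lauritzen et al., 1990). Second, every DAG has a *faithful* linear Gaussian model, in which a partial covariance vanishes exactly when the corresponding d-separation holds (Spirtes et al., 2000, Theorem 3.2).

*Generative formulas:* A formula has $\ell$ *slots* and finitely many *variables*, each belonging to one slot. For example, $x$ and $x'$ may be two variables of the slot $X$. A generative formula has the form

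$$\varphi=\sum\ \prod_{r=1}^{k}P(a_r\mid b_r),$$

where $a_r$ and $b_r$ are lists of variables and no slot occurs twice within a term. Each variable either occurs in exactly one $a_r$, and is called *sampled*, or occurs in none, and is called an *input*. Every sampled variable in $b_r$ occurs in some $a_q$ with $q<r$. Some sampled variables are designated as *outcomes* $y$, and the sum runs over the other sampled variables. Some inputs are designated as *treatments* $x$. The outcomes and treatments have pairwise distinct slots.

The *conditioning sets* of $\varphi$ are the sets of slots of $b_1,\dots,b_k$. We call $\varphi$ a *chain formula* if they are totally ordered by inclusion.

*Validity:* An *instance* consists of a DAG and pairwise disjoint, possibly empty, node sets, one for each slot. The formula is *valid in a model* if $\varphi=P(y\mid\mathrm{do}(x))$ for almost all values of the outcomes and inputs. It is *valid* in the instance if it is valid in every model. A node in the slot of a treatment is a *treatment node*.

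*CIfly criteria:* A CIfly call (Wienöbst et al., 2025) takes a graph and a list of node sets. Its states are triples of a node, the type of the edge by which the node was entered, and one of finitely many colors. A rule table allows or forbids each move to a state at an adjacent node. The decision depends on the two edge types, the two colors and the membership of the two nodes in the given sets, and the first matching row is used. The call starts from designated states on the given sets and returns the nodes reached with designated types and colors. For a fixed table, it takes time $O(p+m)$.

A *CIfly criterion* for $\varphi$ is a fixed finite sequence of CIfly calls and Boolean set operations, applied to the slots and to earlier results, such that the validity of $\varphi$ in every instance is determined by which of the computed sets are empty.

**Example 1.** The following are chain formulas.

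- Adjustment: $\sum_z P(z)P(y\mid x,z)$.
- The front-door formula: $\sum_{x',z}P(x')P(z\mid x)P(y\mid x',z)$.
- The g-formula, for any number of stages: $\sum_{z_1,z_2}P(z_1)P(z_2\mid z_1,x_1)P(y\mid z_1,x_1,z_2,x_2)$.
- The longitudinal front-door formula, for any number of stages:
$$\sum_{x_1',z_1,x_2',z_2}P(x_1')P(z_1\mid x_1)P(x_2'\mid x_1',z_1)P(z_2\mid x_1,z_1,x_2)P(y\mid x_1',z_1,x_2',z_2).$$
- The transport formula $\sum_z P(z\mid s^*)P(y\mid s,x,z)$ (compare Pearl and Bareinboim, 2014). Here the slot $S$ holds root nodes that index the population, the treatments are $x$ and $s^*$, and $s$ is a further input.

## 3. A Sound and Complete Criterion for Chain Formulas

A generative formula describes a sampling procedure: draw each $a_r$ from the observational conditional given $b_r$. In this section, we follow that procedure backwards from the outcomes and determine where the value of each node originates. We first introduce the objects this requires, then state the criterion, and finally prove that it is sound and complete.

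### 3.1 Standard Form and Blocks

Let $\varphi$ be a chain formula. Order its slots as $A_1,\dots,A_\ell$ so that every conditioning set is an initial segment. Nodes and variables of the slot $A_i$ have *level* $i$, written $\lambda(\cdot)=i$.

Consider a term $P(a\mid b)$ with conditioning set $\{A_1,\dots,A_{i-1}\}$. Add to $a$ a new summed variable for each of $A_i,\dots,A_\ell$ that it lacks, and expand the term by the chain rule in this order. This does not change the value of $\varphi$. In the resulting *standard form* there are at most $k\ell$ sampled variables, and each sampled variable $j$ of level $i$ has its own term

$$P\big(j\mid j[1],\dots,j[i-1]\big),$$

where $j[g]$ is a variable of level $g$. We set $j[i]=j$, and we assume this form in Sections 3 and 4.

For $1\le i\le\ell+1$, let

$$S_i=A_1\cup\dots\cup A_{i-1},\qquad N_i=\mathrm{an}(S_i),\qquad U_i=N_i\setminus S_i.$$

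An *$i$-block* is a connected component $C$ of the moral graph of $N_i$ after deleting $S_i$. Its *boundary* $\partial C$ is the set of nodes of $S_i$ adjacent to $C$ in that moral graph. The boundary is nonempty, and the largest level in it is the *height* of $C$. The first part of the next lemma is the usual factorization over moral components, a relative of the c-component factorization of Tian and Pearl (2002).

**Lemma 1.** *(a) Every model satisfies*

$$P(V\setminus S_i\mid S_i)=\prod_{i\text{-blocks }C}P(C\mid\partial C)\prod_{v\notin N_i}P(v\mid\mathrm{pa}(v)).\tag{1}$$

*The factor $P(C\mid\partial C)$ depends only on the conditional densities of the nodes in $C$ and of their children in $S_i$.*

*(b) An $i$-block of height $h$ is a $g$-block with the same boundary for all $h<g\le i$.*

**Proof.** The density of $N_i$ is $\prod_{v\in N_i}P(v\mid\mathrm{pa}(v))$. Each family $\{v\}\cup\mathrm{pa}(v)$ with $v\in N_i$ is a clique of the moral graph. It therefore meets at most one block $C$, and if it meets $C$, it lies in $C\cup\partial C$. Grouping the factors by blocks gives (a).

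For (b), a directed path from $C$ to $S_i$ first enters $S_i$ in $\partial C\subseteq S_g$. Hence $C\subseteq U_g$ and $C\cup\partial C\subseteq N_g\subseteq N_i$. The families that meet $C$ are thus the same in $N_g$ as in $N_i$. ∎

### 3.2 The Criterion

A *request* is a pair $(v,j)$ of a node and a variable. Informally, it asks which value $v$ takes when $j$ is generated.

**Definition 2 (Requests and referrals).** The *initial requests* are the pairs $(v,j)$ in which $j$ is an outcome and $v$ is a node of its slot. Further requests arise as successors. Let $(v,j)$ be a request with $j$ sampled and $i=\lambda(j)$.

- **(R1)** If $v\in S_i$, the successor is $(v,j[\lambda(v)])$. If $j[\lambda(v)]$ is an input, we say that $v$ is *read* from it.
- **(R2)** If $v$ lies in an $i$-block $C$ of height $h$, the successor is $(v,j[h])$. We say that $j$ *refers* $C$ to $j[h]$, and we call $(j,C)$ a *referral* of height $h$.
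- **(R3)** If $v\notin N_i$, we say that $v$ is *drawn* at $j$. The successors are the pairs $(w,j)$ with $w\in\mathrm{pa}(v)$.

A request at an input has no successor. A *trace* is a sequence of successive requests that begins with an initial request.

A trace follows a directed path backwards. Its only freedom is the choice of a parent in (R3), and the level of its variable never increases. By Lemma 1(b), all blocks referred to a variable of level $h$ are $(h+1)$-blocks, so any two of them are equal or disjoint.

**Theorem 3.** *For a chain formula $\varphi$ and an instance, the following are equivalent.*

1. *$\varphi$ is valid.*
2. *$\varphi$ is valid in every linear Gaussian model.*
3. *The following four conditions hold.*
   - **(C1)** *If $j$ refers $C$ to $j'$, then $j'$ is sampled, and $j[g]=j'[g]$ for every level $g$ that occurs in $\partial C$.*
   - **(C2)** *No two variables refer the same block to the same variable.*
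   - **(C3)** *No treatment node is drawn, and nodes are read only from treatments.*
   - **(C4)** *No node is drawn at two variables.*

**Example 2.** Consider the front-door formula with the order $X,Z,Y$, so that $z[1]=x$, $y[1]=x'$ and $y[2]=z$. Let $G$ consist of $v_1\to v_2\to v_3$ and $v_1\leftarrow u\to v_3$, with $X=\{v_1\}$, $Z=\{v_2\}$ and $Y=\{v_3\}$. Then $v_3$ is drawn at $y$, $v_2$ is drawn at $z$, and $v_1$ is read from $x$. The 3-block $\{u\}$ has boundary $\{v_1\}$. So $y$ refers it to $x'$, where $u$ is drawn. All four conditions hold.

Now add a node $v_4$ to $Z$, together with edges $v_1\leftarrow u'\to v_4$. The block becomes $\{u,u'\}$, with boundary $\{v_1,v_4\}$, and is referred to $z$. Since $y[1]\ne z[1]$, Condition (C1) fails and the formula is invalid.

Statement 1 trivially implies Statement 2. The next two subsections prove that 3 implies 1 and that 2 implies 3.

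### 3.3 Soundness

We remove the levels of the formula one at a time, starting from the top. Call an instance *$i$-regular* if (C1) and (C2) hold for the referrals of height at least $i$. Call a referral $(j,C)$ *open at stage $i$* if its height is less than $i$ and $\lambda(j)\ge i$. By Lemma 1(b), its block is an $i$-block. For an $i$-regular instance and fixed inputs, we define the following procedure $\Pi_i$.

1. Generate the sampled variables of level less than $i$ as the formula prescribes.
2. For each open referral $(j,C)$, generate a separate copy of $C$ from $P(C\mid\partial C)$. Take the value of a boundary node of level $g$ from $j[g]$.
3. Whenever $v$ is drawn at $j$ and $\lambda(j)\ge i$, generate a value for $(v,j)$ from $P(v\mid\mathrm{pa}(v))$. Proceed in topological order, and use the value of $(w,j)$ for each parent $w$.

All of these draws use independent randomness. The remaining values are looked up as follows.

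- If $j$ is an input or has level less than $i$, the value of $(v,j)$ is the $v$-coordinate of $j$.
- If $v$ lies in the block of an open referral $(j,C)$, the value is the $v$-coordinate of that copy of $C$.
- Otherwise, $(v,j)$ has the value of its successor under (R1) or (R2).

By regularity, a lookup reaches the first case only when $v$ is in the slot of $j$. The procedure returns the values of the initial requests.

**Lemma 4.** *If the instance is $i$-regular, then the output of $\Pi_i$ has density $\varphi$ in every model.*

**Proof.** For $i=\ell+1$, the procedure is the formula itself. Let $i\le\ell$ and assume the claim for $i+1$.

Fix a sampled variable $j'$ of level $i$. In $\Pi_{i+1}$, group $j'$ with the copies of all blocks referred to it. By (C1), these copies take their boundary values from $j'[1],\dots,j'[i]$. By (C2), they are copies of distinct $(i+1)$-blocks. Equation (1) for $i+1$ shows that, given the variables of level less than $i$, the group is distributed as a marginal of

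$$P\big(V\setminus S_i\mid S_i=(j'[1],\dots,j'[i-1])\big).\tag{2}$$

By (C1), every referral of height $i$ belongs to such a group. Given the variables of level less than $i$, the groups are independent of each other and of the copies of smaller height.

We may therefore generate each group by drawing a full copy of $V\setminus S_i$ from (2), using the factorization (1) for $i$. The rest of the procedure uses only those coordinates $v$ of this copy for which $(v,j')$ is an initial request or is the successor of a request at a higher level. Discard all factors on which these coordinates do not depend. The factors that remain belong to the nodes drawn at $j'$ and to the blocks that $j'$ refers. They take their values on $S_i$ from $j'[1],\dots,j'[i-1]$. Doing this for every $j'$ turns $\Pi_{i+1}$ into $\Pi_i$. ∎

**Proof of Theorem 3, 3 ⇒ 1.** By (C1) and (C2), the instance is 1-regular. In $\Pi_1$, the first two steps are empty, so every lookup ends with a node that is drawn or read. By (C3) and (C4), each requested treatment node receives its treatment value, and each other requested node receives the value of its unique draw.

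Let $D$ be the set of drawn nodes. It contains all outcome nodes and no treatment node, and every parent of a node in $D$ is in $D$ or is a treatment node. The procedure samples from $\prod_{v\in D}P(v\mid\mathrm{pa}(v))$ with the treatment nodes fixed. The outcome marginal of this density is $P(y\mid\mathrm{do}(x))$. ∎

### 3.4 Completeness

Different violations could in principle cancel each other. To rule this out, we vary a single noise variance. The second moments of the interventional distribution are affine in this variance. We show that a violation of (C1) or (C2) of maximal height gives a second moment of the formula a pole.

**Proof of Theorem 3, 2 ⇒ 3.** Suppose first that (C1) or (C2) fails. Let $h$ be the largest height of a referral involved in a violation. The instance is $(h+1)$-regular, so by Lemma 4 we can compute with $\Pi_{h+1}$. Choose a violating referral $(j,C)$ of height $h$, and choose one that violates (C1) if possible. Let $(u,j)$ be a request with $u\in C$. Write $S=S_{h+1}$.

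*The model.* Add a new root $e$ with the single edge $e\to u$. Take a centered, faithful linear Gaussian model of the enlarged graph with $\mathrm{Var}(e)=1$, and let $\Sigma$ be the covariance matrix of $V$. Define

$$a=\mathrm{Cov}(V,e),\qquad \nu=\Sigma_{SS}^{-1}a_S,\qquad q=a_S^\top\nu,\qquad n_v=\mathrm{Cov}(v,e\mid S).$$

The vector $\nu$ holds the coefficients of the regression of $e$ on $S$. In the enlarged graph, $C\cup\{e\}$ is a block with boundary $\partial C$. Faithfulness therefore implies that the support of $\nu$ is exactly $\partial C$, and that $n_v\ne0$ for all $v\in C$. In particular, $q>0$.

Now change the variance of $e$ to $1+t$. For $t>-1$, absorbing $e$ into the noise of $u$ gives a linear Gaussian model of $G$ with covariance matrix $\Sigma(t)=\Sigma+taa^\top$. We also leave free the coefficients $b$ of all edges into nodes outside $\mathrm{an}(S)$. They do not affect the distribution of $\mathrm{an}(S)$. Set

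$$\delta=1+tq,\qquad t_0=-1/q.$$

The second moments of the output of $\Pi_{h+1}$ are rational functions of $t$. If Statement 2 holds, they are affine. It suffices to exhibit a pole at $t_0$ for some $b$ and some inputs. All $O$-terms below refer to $t\to t_0$.

*The variables of level at most $h$.* The matrix $\Sigma_{SS}(t)$ is positive definite for $t>t_0$, and

$$\Sigma_{SS}(t)\,\nu=\delta\,a_S.\tag{3}$$

At $t_0$ it is positive semidefinite, with kernel spanned by $\nu$. Since $\nu$ has a nonzero entry of level $h$, the submatrix on $S_h$ is still positive definite at $t_0$. Step 1 of $\Pi_{h+1}$ uses only $\Sigma_{SS}(t)$ and conditions only on subsets of $S_h$. It is therefore a well-defined Gaussian sampling procedure for all $t\ge t_0$, and its moments have no pole at $t_0$. At $t_0$, the sampled variables of level less than $h$ still have a nondegenerate joint distribution.

For a sampled variable $j_1$ of level at least $h$, let $s_{j_1}$ be the vector of values of $j_1[1],\dots,j_1[h]$, and let $r_{j_1}=\nu^\top s_{j_1}$. By (3), the regression of $\nu^\top S$ on $S_h$ has coefficients $O(\delta)$. Its residual has variance $q\delta+O(\delta^2)$, and has covariance $O(\delta)$ with the residual of $A_h$. Distinct variables receive independent residuals. Hence, for distinct sampled variables $j',j''$ of level $h$,

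$$\mathbb E[r_{j'}^2]=q\delta+O(\delta^2),\qquad \mathbb E[r_{j'}r_{j''}]=O(\delta^2),\qquad \mathbb E[r_{j'}\xi]=O(\delta),\tag{4}$$

where $\xi$ is a constant or any coordinate of a variable of level at most $h$.

*The copies of blocks.* Let $(j_1,C)$ be an open referral of our block $C$. By the Sherman–Morrison formula, its copy of $v\in C$ is

$$v^{(j_1)}=\beta_v^\top s_{j_1}+\frac{t\,n_v}{\delta}\,r_{j_1}+\eta_{v,j_1},\qquad \mathrm{Cov}(\eta_{v,j_1},\eta_{w,j_1})=\kappa_{vw}+\frac{t\,n_vn_w}{\delta}.\tag{5}$$

Here $\beta_v$ and $\kappa_{vw}$ are the regression coefficients and partial covariances given $S$ at $t=0$. The noise vector $\eta_{\cdot,j_1}$ is independent of all other randomness. By Lemma 1(a), the conditional distributions of the other $(h+1)$-blocks do not depend on $t$.

*The output.* The nodes generated in Step 3 lie outside $\mathrm{an}(S)$. Unrolling their equations writes the output $Y_v$ at an outcome node $v$ as a sum of terms $b_\tau\xi_\tau$. Here $\tau$ is a trace from $v$, and $b_\tau$ is the product of the coefficients $b$ along its directed path. The *source* $\xi_\tau$ is a noise variable from Step 3, a coordinate of an input, a coordinate of a variable of level at most $h$, or a coordinate of a copy of a block. Each directed path contributes at most one term.

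*Case 1: $(j,C)$ violates (C1).* Take a trace from an outcome node $v$ to $(u,j)$. Set $b=1$ on its path and $b=0$ elsewhere. Then $Y_v$ equals $u^{(j)}$ plus independent noise that does not depend on $t$. By (5),

$$\delta^2\,\mathbb E[Y_v^2]\longrightarrow t_0^2\,n_u^2\,\mathbb E_{t_0}[r_j^2].$$

We claim that $\mathbb E_{t_0}[r_j^2]>0$ for suitable inputs. Let $j'=j[h]$, and let $\nu_g$ be the part of $\nu$ of level $g$.

If $j'$ is an input, then $r_j$ is $\nu_h^\top j'$ plus terms that do not depend on $j'$. Since $\nu_h\neq0$, we can make the mean of $r_j$ nonzero.

If $j'$ is sampled, then $r_{j'}=0$ almost surely at $t_0$, by (4). Thus

$$r_j=\sum_{g<h}\nu_g^\top\big(j[g]-j'[g]\big).$$

Because (C1) fails and $\nu$ has support $\partial C$, this is a nonzero linear form in the variables of level less than $h$. If it involves a sampled variable, it has positive variance. Otherwise, it is nonzero for suitable inputs. This proves the claim, so $\mathbb E[Y_v^2]$ has a double pole.

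*Case 2: (C1) holds at height $h$, and $(j,C)$ violates (C2).* Now $r_{j_1}=r_{j_1[h]}$ for every open referral $(j_1,C)$. By (4) and (5), the expected product of two sources is $O(1)$ unless both come from copies of $C$. In that case,

$$\mathbb E\big[v^{(j_1)}w^{(j_2)}\big]=\frac{t^2q\,n_vn_w}{\delta}\,\mathbf 1\{j_1[h]=j_2[h]\}+\frac{t\,n_vn_w}{\delta}\,\mathbf 1\{j_1=j_2\}+O(1).$$

For $j_1=j_2$, the two poles cancel, since $t^2q+t=t\delta$. For outcome nodes $v_1,v_2$, it follows that

$$\delta\,\mathbb E[Y_{v_1}Y_{v_2}]\longrightarrow t_0^2\,q\sum_{(\tau_1,\tau_2)}b_{\tau_1}b_{\tau_2}\,n_{w_1}n_{w_2}.\tag{6}$$

The sum runs over pairs of traces from $v_1$ and $v_2$ that end in different copies of $C$ referred to the same variable, and $w_1,w_2\in C$ are their last nodes. Since (C2) fails, the sum is nonempty for some $v_1,v_2$.

The monomial $b_{\tau_1}b_{\tau_2}$ determines the multiset $\{w_1,w_2\}$, as one sees by comparing in-degrees and out-degrees in its multiset of edges. Terms with the same monomial therefore have the same nonzero coefficient. So (6) is a nonzero polynomial in $b$, and we obtain a pole for a suitable $b$.

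It remains to consider instances that satisfy (C1) and (C2). Here we can compute with $\Pi_1$, and we use standard normal noise.

*Case 3: (C3) fails.* Take a trace that exhibits the failure. Stop it at the first node that is read or is a drawn treatment node, and call this node $w$. Set the coefficients on the resulting path to one and all others to zero. If $w$ is read, then it is read from an input that is not a treatment. The mean of the formula then depends on this input, while the interventional mean does not. If $w$ is a drawn treatment node, the outcome node at the end of the path has mean zero under the formula, while its interventional mean is the treatment value of $w$.

*Case 4: (C3) holds and (C4) fails.* Set all coefficients to one. The interventional covariance of two outcome nodes counts the pairs of directed paths into them that start at a common node and avoid the treatment nodes. Under the formula, the covariance counts only those pairs whose traces draw the common node at the same variable. Since (C4) fails, this number is strictly smaller for some two outcome nodes, which may coincide. ∎

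## 4. Compiling the Criterion into Rule Tables

In this section, we turn Theorem 3 into an algorithm. Although blocks are defined through moral graphs, we never construct one. This matters because moralization is as hard as Boolean matrix multiplication (Wienöbst et al., 2025).

### 4.1 A Linear-Time Verifier

**Theorem 5.** *From a chain formula with $k$ terms and $\ell$ slots, one can compute in polynomial time a CIfly criterion with $O(\ell^2+k\ell)$ calls. It decides validity in time $(k\ell)^{O(1)}(p+m)$.*

**Proof.** One ancestor search for each level gives the sets $N_i$ and $U_i$. To find blocks we use Table 1, a variant of the closure search of van der Zander and Liśkiewicz (2020).

**Sets:** $T,U,N$. **Start:** $(T,\leftarrow,\text{init})$. **Return:** any.

| current | next | rule |
|---|---|---|
| any, init | any, pass | next $\in N$ |
| $\to$, pass | $\leftarrow$, pass | true |
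| any, pass | any, pass | current $\in U$ and next $\in N$ |

*Table 1: Rule table for finding the blocks attached to $T$.*

For $T\subseteq N_i$, let $\mathrm{blocks}_i(T)$ be the output for $(T,U_i,N_i)$, intersected with $U_i$. Two nodes are adjacent in the moral graph of $N_i$ if they are joined by an edge or have a common child in $N_i$. The table follows exactly these connections. Apart from its first step, it leaves a node of $S_i$ only if that node is a collider. Hence $\mathrm{blocks}_i(T)$ is the union of the $i$-blocks $C$ for which $C\cup\partial C$ meets $T$. For $g<i$, put

$$B_{i,g}=\mathrm{blocks}_i(A_g),\qquad H_{i,g}=B_{i,g}\setminus\bigcup_{g<g'<i}B_{i,g'}.$$

Then $H_{i,g}$ is the union of the $i$-blocks of height $g$.

Rules (R1) and (R2) do not change the node, and their effect is determined by its membership in the sets $A_g$ and $H_{i,g}$. Let $M_{j,j'}$ be the set of nodes $v$ for which zero or more such steps lead from $(v,j)$ to $(v,j')$. These sets are obtained by polynomially many set operations, in order of increasing $\lambda(j)$. Table 2 then performs (R3).

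**Colors:** the sampled variables. **Start:** $(A_{\lambda(j)},\leftarrow,j)$ for each outcome $j$.

| current | next | rule |
|---|---|---|
| $\leftarrow$, $j$ | $\leftarrow$, $j'$ | current $\in M_{j,j'}$ and current $\notin N_{\lambda(j')}$ |

*Table 2: Rule table for following requests, with one row for each pair of sampled variables.*

Let $O_j$ be the set of nodes reached with color $j$. The set of nodes requested at $j'$ is $Q_{j'}=\bigcup_j(O_j\cap M_{j,j'})$. For sampled $j$ and $h<\lambda(j)$, the union of the blocks that $j$ refers to $j[h]$ is

$$K_{j,h}=\mathrm{blocks}_{\lambda(j)}\big(Q_j\cap U_{\lambda(j)}\big)\cap H_{\lambda(j),h}.$$

The four conditions are now emptiness tests.

- For (C1), require $K_{j,h}=\emptyset$ if $j[h]$ is an input. Otherwise, require $K_{j,h}\cap B_{\lambda(j),g}=\emptyset$ for all $g<h$ with $j[g]\ne (j[h])[g]$.
- For (C2), require $K_{j,h}\cap K_{j',h}=\emptyset$ whenever $j\ne j'$ and $j[h]=j'[h]$.
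- For (C3) and (C4), given (C1), require $Q_j=\emptyset$ for each input $j$ that is not a treatment. Also require that the sets $Q_j\setminus N_{\lambda(j)}$ for sampled $j$ are pairwise disjoint and contain no treatment node.

There are $O(\ell^2)$ calls for the sets $N_i$ and $B_{i,g}$, and two calls for each sampled variable. All tables have size polynomial in $k\ell$. ∎

### 4.2 One Walk and One Table

The *word* of a walk lists the directions of its edges and the slot, if any, of each of its nodes. Every word defines a *path instance*, in which each position is a separate node.

**Theorem 6.** *A chain formula is invalid in an instance if and only if some walk from an outcome node has a word in whose path instance the formula is invalid. From the formula, one can compute a single rule table, with the slots as its sets, whose output is empty exactly in the instances where the formula is valid.*

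**Proof.** Suppose that the formula fails in a model of the path instance of a walk in $G$. Let each node of $G$ carry the tuple of random variables at the positions where the walk visits it. Nodes that are not visited get a one-point sample space. This is a model of $G$ in which the slots have the same observational and interventional distributions as before. So the formula is invalid in $G$.

Conversely, suppose that the formula is invalid in $G$. The proof of Theorem 3 gives a centered linear Gaussian counterexample. After rescaling the nodes, all noise variances are one. Let $\Lambda$ be the matrix of edge coefficients. Let $D_1,\dots,D_\ell$ be the diagonal projections onto the slots, and $D_0$ the projection onto the remaining nodes.

The covariance matrix $\Sigma=(I-\Lambda)^{-1}(I-\Lambda)^{-\top}$ is a power series in $\Lambda$ and $\Lambda^\top$. If $D$ projects onto $S_i$, then the inverse of $\Sigma_{S_iS_i}$, padded with zeros, equals $D(I+D(\Sigma-I)D)^{-1}$ and is again a power series. The covariances of the outcomes under the formula, and the coefficients of the inputs in their means, arise from these matrices by sums and products. The corresponding interventional quantities are power series as well. Each difference between the two is therefore a series

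$$\sum_w c(w)\,D_{i_0}\Lambda_1D_{i_1}\cdots\Lambda_nD_{i_n},\qquad \Lambda_1,\dots,\Lambda_n\in\{\Lambda,\Lambda^\top\},$$

indexed by words $w$ that begin in an outcome slot. The coefficients $c(w)$ depend only on the formula. As in Wright's (1934) path rule, each entry of a matrix product in this series is a sum over the walks with word $w$.

One of these differences is a nonzero rational function of the edge coefficients of $G$. Hence $G$ contains a walk whose word $w$ has $c(w)\ne0$. In the path instance of $w$, consider the entry for the two endpoints. The product of all edge coefficients appears in it with coefficient $c(w)$, so the formula is invalid there.

Finally, the criterion of Theorem 5 is expressible in monadic second-order logic, because reachability is. Every set of words definable in this logic is accepted by a finite automaton that can be computed from the definition (Büchi, 1960). Take such an automaton for the words of invalid path instances, and use its states as colors. The resulting table starts at the outcome nodes and returns the nodes reached in an accepting state. ∎

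We do not bound the size of this single table. For computation, the construction in Theorem 5 is the one to use.

## 5. The Limits of Reachability

In this section, we consider two generative formulas that are not chain formulas:

$$\psi_1=\sum_{a,b}P(a,b)\,P(y_1\mid x,a)\,P(y_2\mid x,b),$$

$$\psi_2=\sum_{a,b,w,d}P(a,b)\,P(w\mid a)\,P(d\mid a,b,w)\,P(y\mid x,b,w,d).$$

The first adjusts each of two outcomes for its own covariate set. We analyze both on one family of graphs.

### 5.1 Gadget Graphs

Let $\Gamma_1$ and $\Gamma_2$ be disjoint finite sets of *gadgets*. Each gadget $g$ has three nodes $y_g\to c_g\leftarrow z_g$. The node $c_g$ has a further set $R_g$ of parents, and we say that $g$ *sees* these nodes. A gadget in $\Gamma_1$ may see nodes $z_f$ with $f\in\Gamma_2$. A gadget in $\Gamma_2$ may see nodes $z_f$ and $y_f$ with $f\in\Gamma_1$. There are no other edges, and the treatment slot holds one isolated node. Write $\mathcal Y_i$, $\mathcal C_i$ and $\mathcal Z_i$ for the three kinds of nodes of $\Gamma_i$.

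- For $\psi_1$, no node $y_f$ is seen. We take $A=\mathcal C_1\cup\mathcal Z_2$, $B=\mathcal C_2\cup\mathcal Z_1$ and $Y_i=\mathcal Y_i$. All gadgets are *output gadgets*.
- For $\psi_2$, we take $A=\mathcal C_1\cup\mathcal Z_2$, $B=\mathcal Z_1$, $W=\mathcal Y_1$, $D=\mathcal C_2$ and $Y=\mathcal Y_2$. The output gadgets are those in $\Gamma_2$.

In both cases, every term factorizes over the gadgets, and the formula describes the following procedure. Draw all $z_g$ independently from their marginals. Then, first for $\Gamma_1$ and afterwards for $\Gamma_2$, draw

$$c_g\sim P(c_g\mid z_g,R_g),\qquad y_g\sim P(y_g\mid c_g,R_g).\tag{7}$$

The target is the product of the marginals $P(y_g)$ over the output gadgets.

Call a nonempty set $K$ of gadgets *self-sustaining* if, for every $g\in K$, some member of $K$ sees $z_g$ and, unless $g$ is an output gadget, some member of $K$ sees $y_g$.

**Lemma 7.** *In these instances, the formula is valid if and only if there is no self-sustaining set. If there is one, the formula fails in a model with binary nodes.*

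**Proof.** Suppose that there is no self-sustaining set. For a set $K$ of gadgets, consider the procedure that uses (7) for $g\in K$ and draws every other $y_g$ independently from its marginal. If $K\ne\emptyset$, some $g\in K$ violates the definition. If $g$ is not an output gadget and no member of $K$ sees $y_g$, then $y_g$ is unused. Otherwise no member of $K$ sees $z_g$, so $z_g$ is used only to draw $c_g$. Since roots are independent,

$$\sum_{z_g,c_g}P(z_g)P(c_g\mid z_g,R_g)P(y_g\mid c_g,R_g)=P(y_g\mid R_g)=P(y_g).$$

In either case, removing $g$ from $K$ leaves the output distribution unchanged. Starting from all gadgets, we reach $K=\emptyset$, which gives the target.

Now let $K$ be self-sustaining. For each $g\in K$, assign $z_g$ to one member of $K$ that sees it. If $g$ is not an output gadget, do the same for $y_g$. Let all nodes take values in $\{-1,1\}$. For $g\in K$, let $\chi_g$ be the product of $z_g$ and the nodes assigned to $g$, and set

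$$P(c_g\mid y_g,z_g,R_g)=\tfrac12\Big(1+\tfrac13c_g(y_g+\chi_g)\Big).$$

All other nodes are independent and uniform. The two conditionals in (7) are then $\frac12(1+c_g\chi_g/3)$ and $\frac12(1+c_gy_g/3)$. So the procedure draws $y_g$ with conditional mean $\chi_g/9$.

The set $K$ meets $\Gamma_2$ and hence contains an output gadget. Consider the expected product of $y_g$ over the output gadgets in $K$. Take conditional expectations first in $\Gamma_2$ and then in $\Gamma_1$. Each $g\in K$ contributes one factor $\chi_g/9$, and in the end each $z_g$ with $g\in K$ occurs exactly twice. The expectation is therefore $9^{-|K|}$. Under the target it is zero. ∎

### 5.2 Lower Bounds and the Dichotomy

**Theorem 8.**

*(a) There is an instance with seven nodes in which $\psi_1$ is valid in every linear Gaussian model, but is not valid.*

*(b) The formula $\psi_1$ has no CIfly criterion.*

*(c) Deciding the validity of $\psi_2$ is P-hard under log-space reductions.*

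**Proof.** (a) Take two gadgets, $1\in\Gamma_1$ and $2\in\Gamma_2$, with $R_1=\{z_2\}$ and $R_2=\{z_1\}$. They form a self-sustaining set, so $\psi_1$ is invalid.

In a linear Gaussian model, let $\beta$ and $\beta'$ be the coefficients of $z_2\to c_1$ and $z_1\to c_2$. Then $P(y_1\mid c_1,z_2)$ depends only on $c_1-\beta z_2$, which is a function of the noise variables of gadget 1. Likewise, $P(y_2\mid c_2,z_1)$ depends only on $c_2-\beta'z_1$, a function of the noise variables of gadget 2. The two outputs are thus independent. Each has the correct marginal, so $\psi_1$ equals the target.

(b) We use a filtration argument, as in dynamic logic (Fischer and Ladner, 1979). Let $G$ have gadgets $1,\dots,n$, alternately in $\Gamma_1$ and $\Gamma_2$, with $R_1=\emptyset$ and $R_g=\{z_{g-1}\}$ for $g>1$. No set is self-sustaining, because no member sees $z_g$ for its largest member $g$. So $\psi_1$ is valid.

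Run a proposed CIfly criterion on $G$. Label each node with its slot and with the states reached at it in every call. The number of possible labels does not depend on $n$. For large $n$, there are thus two nodes $z_f$ and $z_g$ with $f<g$ and the same label. They lie in the same slot, so $g-f$ is even. Merge them to obtain a DAG $G'$.

We claim that every set computed on $G$ is the preimage of the corresponding set computed on $G'$. Set operations preserve this property. Consider a call whose arguments have it. Each transition in $G$ maps to a transition in $G'$, so the images of reached states are reached. Conversely, every edge of $G'$ is the image of an edge of $G$, and the same states are reached at $z_f$ and $z_g$. The images of the reached states therefore include all start states and are closed under transitions. This proves the claim, and the criterion gives the same verdict on both graphs.

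In $G'$, however, the gadgets $f+1,\dots,g$ form a cycle in which each sees the $z$-node of its predecessor. Lemma 7 gives a counterexample on this subgraph. It extends to $G'$ by making all other nodes independent.

(c) We reduce from the monotone circuit value problem (Goldschlager, 1977). By inserting trivial gates, we may assume the following. Each AND gate has two inputs, possibly equal, which are OR gates. The inputs of each OR gate are AND gates. The constant 0 is an OR gate without inputs, and the constant 1 is a single designated OR gate $g_1$ without inputs that is declared true. The output of the circuit is an AND gate.

Let $\Gamma_1$ consist of the AND gates and $\Gamma_2$ of the OR gates. Every input of an OR gate $g$ sees $z_g$. The first input of an AND gate $g$ sees $z_g$, and the second sees $y_g$. Finally, the output of the circuit sees $z_{g_1}$.

If the circuit evaluates to 1, the true gates form a self-sustaining set. Conversely, let $K$ be self-sustaining. Every AND gate in $K$ has both inputs in $K$, and every OR gate in $K$ other than $g_1$ has an input in $K$. By induction, all gates in $K$ are true, and the first one in topological order is $g_1$. Only the output of the circuit sees $z_{g_1}$, so it lies in $K$ and is true. By Lemma 7, $\psi_2$ is valid if and only if the circuit evaluates to 0. ∎

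Reachability is in NC. Unless $\mathrm P=\mathrm{NC}$, part (c) therefore also rules out deciding the validity of $\psi_2$ by polylogarithmically many rounds of CIfly calls and set operations. Combining our results gives the dichotomy.

**Theorem 9.** *Let $\mathcal S$ be a family of finite sets of slots with $\emptyset\in\mathcal S$. Let $\Phi$ be the class of generative formulas, possibly with further slots, whose conditioning sets belong to $\mathcal S$. The following are equivalent.*

1. *$\mathcal S$ is totally ordered by inclusion.*
2. *Every formula in $\Phi$ has a CIfly criterion.*
3. *Every formula in $\Phi$ has a CIfly criterion with one call.*
4. *For every formula in $\Phi$ and every instance, validity in all linear Gaussian models implies validity.*

**Proof.** Theorems 3 and 6 show that Statement 1 implies the others. Suppose that $S,T\in\mathcal S$ are incomparable, and choose slots $A\in S\setminus T$ and $B\in T\setminus S$. Take one summed variable for each slot of $S\cup T$, and let $s$ and $t$ list the variables of $S$ and of $T$. With new slots $X,Y_1,Y_2$, the formula $\sum P(s\cup t)P(y_1\mid s)P(y_2\mid t)$ belongs to $\Phi$. Leave all slots of $S\cup T$ other than $A$ and $B$ empty. The formula then equals $\psi_1$ on the instances used in Theorem 8(a) and (b), in which the treatment is isolated. So Statements 2, 3 and 4 fail. ∎

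## 6. Conclusion and Outlook

For a generative formula with nested conditioning sets, a sound and complete graphical criterion can be read off the formula itself. The criterion runs in linear time in CIfly, and testing the formula on linear Gaussian models loses nothing. Once two conditioning sets are incomparable, dependence can circulate around a cycle of the graph. A fixed number of reachability calls can miss it, and so can every linear Gaussian model.

Theorem 9 classifies families of conditioning sets. An individual formula that is not a chain formula may still have a CIfly criterion, and it would be useful to recognize such formulas. Other natural next steps are formulas with quotients of sums, criteria for Markov equivalence classes, and the question of which chain formulas admit a linear-time algorithm for finding valid sets, as adjustment and the front-door formula do.
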